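# Tight Worst-Case Bounds on User Corrections in Wrapper Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

In the WIEN environment of Kushmerick, Weld and Doorenbos, a learner proposes a wrapper, a user corrects a page that the wrapper mislabels, and the cycle repeats. We determine how many corrections this takes in the worst case, when every proposal must be a wrapper of the class being learned and the user may pick any mislabeled page. For pages of length at most $n$, a fixed number of attributes, and a fixed alphabet of at least ten symbols, the answer for HLRT is $\Theta(n^3)$. For two classes that also skip past tuple delimiters, it is $\Theta(n^4)$ and $\Theta(n^5)$. The lower bounds are unconditional and allow randomized learners. The BuildHLRT algorithm is optimal if it tries long head and tail delimiters first, and takes $\Theta(n^4)$ corrections if it tries short ones first.

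## 1 Introduction

A *wrapper* extracts tuples from the pages of an information resource. Kushmerick, Weld and Doorenbos [1997], henceforth KWD, showed how to learn wrappers from labeled pages. Their HLRT wrappers find attributes by left and right delimiters. A further delimiter $h$ skips the head of the page, and another, $t$, detects its tail.

KWD analyze learning from random pages. Their interactive tool, WIEN, works differently. It labels a page with its current wrapper, lets a user fix the mistakes, and calls the algorithm BuildHLRT for a new wrapper. The expensive resource here is the user's work, and KWD give no bound on it.

One might expect a small bound. For pages of length $n$, the number of random examples needed for PAC learning grows at most logarithmically in $n$. Wrappers with only left and right delimiters (LR) need $O(\log n)$ corrections. We show that adding $h$ and $t$ changes this sharply, and that adding delimiters $b$ and $e$ around each tuple costs more again.

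| Class | Delimiters beyond LR | Worst-case corrections |
|---|---|---|
| LR | none | $O(\log n)$ |
| HLRT | $h,t$ | $\Theta(n^3)$ |
| BELR | $b,e$ | $\Theta(n^4)$ |
| HBELRT | $h,t,b,e$ | $\Theta(n^5)$ |

This paper has three contributions. *First*, we prove the lower bounds in the table, for every learner whose proposals belong to the class. They come from large sets of pages that have no wrapper, but acquire one when any single page is removed. *Second*, we give matching polynomial-time learners. *Third*, we show that the order of BuildHLRT's loops, which KWD leave open, decides whether it is asymptotically the best or the worst consistent learner.

Sec. 2 defines the wrappers, and Sec. 3 states the model and the theorems. Sec. 4 analyzes BuildHLRT, and Sec. 5 proves the cubic lower bound. Sec. 6 and Appendix A treat tuple delimiters. Sec. 7 discusses earlier work.

## 2 Wrappers

A *page* is a string, indexed from 0. Its *label* gives the positions of $M\ge1$ tuples with $K$ attributes each. Attribute $k$ of tuple $j$ occupies $[\alpha_{j,k},\omega_{j,k})$. We abbreviate $\alpha_j=\alpha_{j,1}$ and $\omega_j=\omega_{j,K}$.

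A wrapper is a vector of nonempty strings that control a pointer moving through the page. To *skip* $s$ is to move just past the next occurrence of $s$. To *read* a tuple is to do the following for $k=1,\dots,K$: skip $\ell_k$, then extract the text up to the start of the next $r_k$, leaving the pointer there. We write $\ell$ for $\ell_1$. The four classes run these programs.

```
LR:              while ℓ occurs ahead:           read
HLRT:    skip h; while next ℓ is before next t:  read
BELR:            while b occurs ahead:           skip b; read; skip e
HBELRT:  skip h; while next b is before next t:  skip b; read; skip e
```

"Before" compares starting positions strictly. A run fails if it cannot find $t$, an $r_k$, or a string that it must skip. A wrapper is *right* on a page if it outputs the label without failing, and *wrong* otherwise. It is *consistent* with a set of pages if it is right on each.

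The HLRT program is KWD's Fig. 1(d), with their requirement that $t$ occur in the tail. (Their appendix treats a few boundary cases, such as ties, differently.) They describe BELR only in words, and we give $b$ and $e$ the same skipping behavior as $h$. HBELRT combines the two classes. All our results refer to these definitions.

**Consistency conditions.** Let $\mathrm{start}(s,z)$ be the first position at or after $z$ where $s$ begins, or $\infty$ if there is none. Let $\mathrm{end}(s,z)=\mathrm{start}(s,z)+|s|$. Both are nondecreasing in $z$. Writing $s\sqsubseteq s'$ when $s$ is a substring of $s'$, we also have:

- if $s\sqsubseteq s'$, then $\mathrm{end}(s,z)\le\mathrm{end}(s',z)$;
- if $s$ is a prefix of $s'$, then $\mathrm{start}(s,z)\le\mathrm{start}(s',z)$.

A correct run makes its loop tests at positions $z_0,\dots,z_M$. Here $z_0=\mathrm{end}(h,0)$, or $0$ if the class has no $h$. For $j\ge1$, $z_j=\mathrm{end}(e,\omega_j)$, or $\omega_j$ if the class has no $e$. Let $c$ be $b$ if the class has one, and $\ell$ otherwise. By induction along the run, a wrapper is right exactly when all of the following hold.

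- **Inner:** $\mathrm{start}(r_k,\alpha_{j,k})=\omega_{j,k}$ for all $j,k$, and $\mathrm{end}(\ell_k,\omega_{j,k-1})=\alpha_{j,k}$ for all $j$ and all $k\ge2$.
- **Hit$_j$**, for $0\le j<M$: $\mathrm{end}(\ell,z_j)=\alpha_{j+1}$. In classes with $b$, replace $z_j$ here by $\mathrm{end}(b,z_j)$.
- **Go$_j$**, for $0\le j<M$, in classes with $t$: $\mathrm{start}(c,z_j)<\mathrm{start}(t,z_j)$.
- **Stop:** In classes with $t$, $\mathrm{start}(t,z_M)$ is finite and at most $\mathrm{start}(c,z_M)$. In the others, $z_M$ is finite and $\mathrm{start}(c,z_M)=\infty$.

Each Inner condition involves one delimiter, which appears in no condition of another kind. We call these delimiters *inner*.

## 3 Constructing wrappers by correction

Fix a wrapper class. We model WIEN as follows.

**Sites** are sets of labeled pages of length at most $n$ that have a consistent wrapper in the class.

**Learners** know $n$ and $K$, but not the site. In each round, the learner proposes a wrapper from the class. The session ends when a proposal is right on the whole site.

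**Users** open the session by labeling one page $P_0$ of the site. They answer each unsuccessful proposal with a labeled page of the site on which it is wrong.

**Corrections** are the pages that the user supplies, including $P_0$.

**Obstructions** are sets of labeled pages of length at most $n$ that have no consistent wrapper, although every proper subset has one.

This is proper learning with equivalence queries [Angluin, 1988]. A learner is *consistent* if each proposal is consistent with all previous corrections. Throughout, $K\ge1$ is fixed, as is an alphabet of at least ten symbols.

**Theorem 1 (Corrections)** *Let $\kappa=3$ for HLRT, $\kappa=4$ for BELR, and $\kappa=5$ for HBELRT.*

*(a) A deterministic polynomial-time learner takes $O(n^\kappa)$ corrections, for every site and user.*

*(b) For every learner, even a randomized one with unlimited time, some site and user force $\Omega(n^\kappa)$ corrections in expectation.*

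*(c) The largest obstruction has $\Theta(n^\kappa)$ pages.*

BuildHLRT chooses consistent inner delimiters separately. It then runs three nested loops, over $\ell$ (outermost), $h$ and $t$, and returns the first consistent combination. Call it *longest-first* if the $h$ and $t$ loops run in order of nonincreasing length, and *shortest-first* if they run in order of nondecreasing length. The order of the $\ell$ loop is arbitrary.

**Theorem 2 (Loop order)** *In the worst case, longest-first BuildHLRT takes $\Theta(n^3)$ corrections and shortest-first BuildHLRT takes $\Theta(n^4)$. Every consistent HLRT learner takes $O(n^4)$.*

We prove Theorem 1 by giving learners and constructing obstructions of size $\Omega(n^\kappa)$. The next lemma then yields (b), and with (a) it yields the upper bound in (c). It is an averaged form of an argument of Balcázar *et al.* [2002].

**Lemma 3** *If there is an obstruction $U$ with $N$ pages, then every learner takes at least $(N-1)/2$ expected corrections for some site and user.*

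*Proof.* Order $U$. Consider the user who opens with the first available page and always returns the first available page on which the proposal is wrong. If all of $U$ is available, the session never ends.

Fix the learner's random choices. Suppose that in this endless session, $P$ first appears as correction number $k_P$, possibly $\infty$. On the site $U\setminus\{P\}$, the first $k_P-1$ corrections are the same. The finite values of $k_P$ are distinct, so the average of $k_P-1$ over $P\in U$ is at least $(N-1)/2$. Now take expectations and choose the worst $P$. ∎

Obstructions also limit incremental versions of BuildHLRT, whether or not they interact with a user.

**Corollary 4 (Memory)** *Suppose an algorithm makes one pass over any list of pages from a site, repetitions allowed, and outputs a wrapper consistent with the list with probability at least $2/3$. Then it uses $\Omega(n^\kappa)$ bits of memory.*

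*Proof.* Form $\lfloor N/2\rfloor$ disjoint pairs of pages from a largest obstruction $U$, where $N=|U|$. Given a bit string $y$, present one page of pair $i$, selected by $y_i$, for every $i$. Then, given an index $k$, present all pages outside pair $k$.

Exactly one page of $U$ is missing, so a consistent wrapper exists. Any such wrapper is wrong on the missing page and right on its partner, and therefore reveals $y_k$. The memory after the first stage is thus a message from which any requested bit of $y$ can be recovered with probability $2/3$. Such a message needs $\Omega(|y|)$ bits [Kremer *et al.*, 1999]. ∎

## 4 Building HLRT wrappers

Every delimiter of a wrapper that is right on $P_0$ occurs in $P_0$. So each of $h,t,b,e$ has at most $n^2$ possible values. Each $\ell_k$ and $r_k$ has at most $n$, because the label fixes one of its ends.

For LR, monotonicity shows that every violated condition identifies a delimiter as too short or too long. Binary search on each length therefore takes $O(K\log n)$ corrections.

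For HLRT, we first note that a consistent learner never reuses a combination of values that has violated a condition. Hence at most $2Kn$ corrections violate Inner. Hit$_0$ involves only $(h,\ell)$, so at most $n^3$ corrections violate it. Stop, and Hit$_j$ and Go$_j$ for $j\ge1$, involve only $(t,\ell)$, which accounts for at most $n^3$ more.

There remain the *head corrections*, which violate only Go$_0$. When Hit$_0$ holds, Go$_0$ says
$$\mathrm{start}\big(t,\mathrm{end}(h,0)\big)>\alpha_1-|\ell|. \tag{1}$$
Extending $h$ or $t$ to the right preserves (1).

**Lemma 5** *Longest-first BuildHLRT receives at most $n^3$ head corrections.*

*Proof.* The *key* of a proposal consists of $\ell$ and the positions where $h$ and $t$ first occur in $P_0$. There are at most $n^3$ keys. Suppose $(h,t,\ell)$ receives a head correction $P$, and a later proposal $(h',t',\ell)$ has the same key.

One of $h,h'$ is a prefix of the other; call the longer one $\hat h$. Define $\hat t$ likewise. Both proposals are consistent with the pages known when the first was made. So is $(\hat h,\hat t,\ell)$: it satisfies (1) by extension, and it inherits each other condition from one of the two proposals. The loop order therefore forces $\hat h=h$ and $\hat t=t$.

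The later proposal satisfies (1) on $P$. Since $h$ and $t$ extend $h'$ and $t'$, the earlier proposal does too. This is a contradiction. ∎

Thus longest-first BuildHLRT takes at most $3n^3+2Kn+1$ corrections, which proves Theorem 1(a) for HLRT. The next lemma gives the $O(n^4)$ bound of Theorem 2.

**Lemma 6** *A consistent learner receives at most two head corrections for each pair $(h,t)$.*

*Proof.* Suppose three proposals share $(h,t)$ and use $\ell,\ell',\ell''$, in that order. Suppose the first two receive head corrections $P$ and $P'$. Let $d$ and $d'$ be the values of $\alpha_1-\mathrm{start}(t,z_0)$ on $P$ and $P'$. By (1) and consistency,
$$|\ell|\le d<|\ell'|\le d'<|\ell''|.$$
On each of $P_0$, $P$ and $P'$, the string $\ell''$ has an occurrence that starts at or after $z_0$ and ends at $\alpha_1$. Let $\sigma$ and $\sigma'$ be its suffixes of lengths $d$ and $d'$. Then $t$ starts where $\sigma$ does on $P$, and where $\sigma'$ does on $P'$.

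If $|t|\le d'$, then $t$ is a prefix of $\sigma'$. So $t$ occurs on $P_0$ at $\alpha_1-d'\ge z_0$, and the second proposal violates (1) there.

If $|t|>d'$, then both $\sigma$ and $\sigma'$ are prefixes of $t$, so $\sigma$ is a proper prefix of $\sigma'$. Also, $\ell$ is a suffix of $\sigma$. Hence on $P_0$, an occurrence of $\ell$ starts at or after $z_0$ and ends before $\alpha_1$. The first proposal then violates Hit$_0$ there.

Both cases contradict consistency with $P_0$. ∎

## 5 A cubic obstruction

All three constructions use the following observation.

**Lemma 7** *Let $C$ be a set of wrappers in the class, called candidates. Suppose every wrapper in the class is wrong on some labeled page of length at most $n$ on which at most one candidate is wrong. Then some obstruction has at least $|C|$ pages.*

*Proof.* These pages form a finite set with no consistent wrapper. Take a minimal such subset. Every candidate is wrong on one of its pages, and no page serves for two candidates. ∎

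**Building blocks.** We use the ten symbols $\mathtt{a},\mathtt{x},\mathtt{L},\mathtt{R},\mathtt{H},\mathtt{T},\mathtt{B},\mathtt{E},\#,@$. Let $m=\lfloor n/30\rfloor$. Every page in Secs. 5 and 6 has at most $26m+O(K)$ symbols, which is at most $n$ for large $n$.

For $X\in\{\mathtt H,\mathtt T,\mathtt B,\mathtt E\}$ and $0\le p,u\le m$, the string $X(p,u)=\mathtt a^pX\mathtt a^u$ is an *$X$-block*. Put $X^*=X(m,m)$. An *$\mathtt L$-block* is a string $\mathtt a^\lambda\mathtt L$ with $0\le\lambda\le m$. The *weight* $\|s\|$ of a block is its number of $\mathtt a$'s.

Note that $X(p,u)\sqsubseteq X(p',u')$ exactly when $p\le p'$ and $u\le u'$. For $s=X(p,u)$, define
$$\neg s=X(p-1,m)\;\#\;X(m,u-1),$$
omitting any block with a negative argument. Then
$$\text{an $X$-block $s'$ occurs in $\neg s$ if and only if } s\not\sqsubseteq s'. \tag{2}$$

Let $V=(\mathtt{xR})^K$ and $\Lambda=\mathtt a^m\mathtt LV$. We write $[s_1,\dots,s_k]$ for the page $s_1\#s_2\#\cdots\#s_k$. Its *twin* has $@$ in place of $\#$. On every page, each copy of $V$ is labeled as a tuple whose attributes are the $\mathtt x$'s.

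A wrapper is *regular* if each of its delimiters $h,t,b,e,\ell$ is a block of the corresponding letter. All candidates will be regular, with every inner delimiter equal to $\mathtt R$. Primes denote a candidate's delimiters.

**Candidates.** For HLRT, take all choices of blocks with
$$\|h'\|+\|\ell'\|=2m,\qquad \|t'\|=\|\ell'\|. \tag{3}$$
If $\|\ell'\|=\lambda$, there are $\lambda+1$ choices for each of $h'$ and $t'$. So there are $\sum_{\lambda=0}^m(\lambda+1)^2\ge m^3/3$ candidates.

The idea is to make the three delimiters compete. One family of pages makes $h$ and $\ell$ share a run of $\mathtt a$'s, so that they cannot both be long. A second makes $\ell$ at least as long as $t$. Together these cap the combined length of $h$ and $t$. A third family then eliminates the pairs $(h,t)$ that reach the cap, one pair per page.

**Irregular wrappers.** There are three *base pages*: $[\mathtt H^*,\Lambda,\mathtt T^*]$, its twin, and
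$$[\mathtt a^m,\ \mathtt a^m\mathtt L,\ \mathtt H^*,\ \mathtt R,\ \mathtt a^m,\ \Lambda,\ \mathtt T^*].$$
Every regular wrapper satisfies Hit, Go and Stop on these pages. In particular, every candidate is right on them.

Conversely, suppose a wrapper is right on all three. Its delimiters occur in both twins, so they contain neither $\#$ nor $@$. The first page then shows that $\ell$ is an $\mathtt L$-block, that $h\sqsubseteq\mathtt H^*$, and that $t=\mathtt R$ or $t\sqsubseteq\mathtt T^*$.

Now consider the third page. If $h$ were a power of $\mathtt a$, the wrapper would find $\ell$ at the first $\mathtt L$, violating Hit$_0$. So $h$ is an $\mathtt H$-block. If $t$ were $\mathtt R$ or a power of $\mathtt a$, it would occur between $\mathtt H^*$ and $\Lambda$, violating Go$_0$. So the wrapper is regular.

**Regular wrappers.** Given a regular wrapper with delimiters $h,t,\ell$, we supply the page that Lemma 7 requires.

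*Case 1: $\|h\|+\|\ell\|>2m$.* Write $h=\mathtt H(p,u)$ and take
$$[\neg h,\ \ \mathtt a^m\mathtt H\,\mathtt a^{2m-p}\,\mathtt LV,\ \ \mathtt T^*].$$
By (2), $h$ first occurs in the middle part. Skipping it leaves $2m-p-u<\|\ell\|$ copies of $\mathtt a$ before the only $\mathtt L$. So Hit$_0$ fails.

Every candidate is right. If $h\not\sqsubseteq h'$, then $h'$ is found in $\neg h$, and the run of $2m-p\ge m$ copies of $\mathtt a$ accommodates $\ell'$. Otherwise $h'=\mathtt H(p',u')$ with $p'\ge p$. Skipping it leaves $2m-p-u'\ge 2m-\|h'\|=\|\ell'\|$ copies, which is enough.

*Case 2: $\|t\|>\|\ell\|$.* Take
$$[\mathtt H^*,\ \Lambda,\ \neg t,\ \ell,\ \mathtt T^*].$$
In the tail, $\ell$ comes before $t$, so Stop fails. A candidate can be wrong only if $t\sqsubseteq t'$ and $\ell'\sqsubseteq\ell$. That would give $\|t'\|>\|\ell'\|$, contrary to (3).

*Case 3: neither inequality holds.* Then $\|h\|+\|t\|\le2m$. Take
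$$Q(h,t)=[h,\ t,\ \mathtt H^*,\ \Lambda,\ \mathtt T^*].$$
A regular triple $(h',t',\ell')$ satisfies Hit and Stop here. It violates Go$_0$ exactly when $h'\sqsubseteq h$ and $t'\sqsubseteq t$. So the given wrapper is wrong. A candidate has $\|h'\|+\|t'\|=2m$, so it is wrong only if $h'=h$ and $t'=t$. By (3), at most one candidate has these values.

Lemma 7 now gives an obstruction with at least $m^3/3$ pages. This completes Theorem 1 for HLRT, and the longest-first part of Theorem 2.

**Shortest-first search.** Consider the site made of the base pages and the pages $Q(h,t)$ for all pairs of blocks $(h,t)\ne(\mathtt H^*,\mathtt T^*)$. The triple $(\mathtt H^*,\mathtt T^*,\mathtt L)$ gives a consistent wrapper. The user opens with a base page, and returns a base page whenever the proposal is wrong on one. Any other proposal is regular, and the user answers it with $Q(h,t)$ unless $(h,t)=(\mathtt H^*,\mathtt T^*)$.

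Order pairs of blocks by $\sqsubseteq$ in both coordinates. We claim that the set of pairs whose pages have been returned stays downward closed. Suppose shortest-first BuildHLRT proposes a regular $(h,t,\ell)$. It has already tried and rejected every smaller pair with this $\ell$. Each such pair lies at or below a returned pair, and so by induction has itself been returned. This proves the claim.

The same reasoning shows that a regular proposal uses $(\mathtt H^*,\mathtt T^*)$ only after all $(m+1)^4-1$ other pairs have been returned. The session cannot end sooner. This completes Theorem 2.

## 6 Adding tuple delimiters

### BELR

**A learner.** Keep the inner delimiters consistent with all corrections. At most $2Kn$ corrections then violate only Inner, and after these we leave the other delimiters unchanged.

Try each of the at most $n^3$ pairs $(b,\ell)$ in turn, abandoning a pair if it violates Hit$_0$. Every remaining violation classifies $e$ in one of two ways.

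- $e$ is *too short* if the left side of some Hit$_j$ is less than $\alpha_{j+1}$, or if $b$ occurs at or after $z_M$. Every substring of $e$ then fails too.
- $e$ is *too long* if the left side of some Hit$_j$ exceeds $\alpha_{j+1}$, or if $z_M=\infty$. Every superstring of $e$ then fails too.

Propose $e=P_0[i,i')$, beginning with $(i,i')=(0,1)$. If $e$ is too short, increment $i'$. Otherwise increment $i$, and increment $i'$ as well if the interval has become empty. Abandon the pair when $i'>|P_0|$. Each pair costs at most $2n$ corrections.

Suppose $(b,\ell)$ and $e^\circ=P_0[f,f')$ belong to a wrapper consistent with the site. The search for this pair maintains $i\le f$ and $i'\le f'$. Indeed, if $i'=f'$ then $e^\circ\sqsubseteq e$, so $e$ is not too short. If $i=f$ then $e\sqsubseteq e^\circ$, so $e$ is not too long. If the interval becomes empty, then $i'=i\le f<f'$.

This pair is therefore never abandoned, and the session ends within $O(n^4)$ corrections.

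**An obstruction.** The candidates are the choices of blocks with
$$\|e'\|+\|b'\|+\|\ell'\|=4m.$$
The four runs of $\mathtt a$'s in $e'$ and $b'$ may fall short of $m$ by any amounts totaling at most $m$. So there are $\binom{m+4}{4}$ candidates.

The base pages are $[\mathtt B^*,\Lambda,\mathtt E^*,\mathtt B^*,\Lambda,\mathtt E^*]$, its twin, and
$$[\mathtt a^m,\ \mathtt a^m\mathtt L,\ \mathtt B^*,\ \Lambda,\ \mathtt a^m,\ \mathtt B^*,\ \mathtt a^m\mathtt L,\ \mathtt E^*,\ \mathtt B^*,\ \Lambda,\ \mathtt E^*].$$
All candidates are right on them. For any wrapper that is right on the twins, $\ell$ is an $\mathtt L$-block, $b\sqsubseteq\mathtt B^*$, and either $e=\mathtt R$ or $e\sqsubseteq\mathtt E^*$. On the third page, a $b$ without $\mathtt B$ violates Hit$_0$, and an $e$ without $\mathtt E$ violates Hit$_1$. In each case, $\ell$ is found at an $\mathtt L$ that precedes no tuple. Only regular wrappers remain.

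*Case 1: $\|e\|+\|b\|+\|\ell\|>4m$.* Write $b=\mathtt B(p,u)$ and put $d=4m-\|e\|-p$. Then $m\le d<u+\|\ell\|$. Take
$$[\mathtt B^*,\ \Lambda,\ \neg e,\ \mathtt B^*,\ \mathtt E^*,\ \neg b,\ \ \mathtt a^m\mathtt B\,\mathtt a^d\,\mathtt LV,\ \ \mathtt E^*].$$
After the first tuple, the wrapper finds $e$ in the first $\mathtt E^*$, and then $b$ at the last $\mathtt B$. This leaves $d-u<\|\ell\|$ copies of $\mathtt a$, so Hit$_1$ fails.

A candidate with $e\not\sqsubseteq e'$ or $b\not\sqsubseteq b'$ finds $b'$ earlier, and is right because $d\ge m$. Any other candidate has $\|e'\|\ge\|e\|$ and $b'=\mathtt B(p',u')$ with $p'\ge p$. It is left with $d-u'\ge4m-\|e'\|-\|b'\|=\|\ell'\|$ copies, so it is right as well.

*Case 2: $\|e\|+\|b\|+\|\ell\|\le4m$.* Take
$$[\mathtt B^*,\ \Lambda,\ e,\ b,\ \ell,\ \mathtt E^*,\ \mathtt B^*,\ \Lambda,\ \mathtt E^*].$$
The wrapper violates Hit$_1$. A candidate is wrong only if $e'\sqsubseteq e$, $b'\sqsubseteq b$ and $\ell'\sqsubseteq\ell$. The weights force equality in all three.

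Lemma 7 gives an obstruction with $\Omega(n^4)$ pages.

### HBELRT

Appendix A gives a learner that takes $O(n^5)$ corrections.

**An obstruction.** The candidates have $h'=\mathtt H$, $\ell'=\mathtt L$, any $\mathtt E$-block $e'$, and any blocks $b',t'$ with $\|b'\|=\|t'\|$. There are at least $(m+1)^2m^3/3$ of them.

The base pages are
$$[\mathtt H,\ \mathtt B^*,\ \Lambda,\ \mathtt E^*,\ \mathtt a^m,\ \mathtt B^*,\ \Lambda,\ \mathtt E^*,\ \mathtt a^m,\ \mathtt T^*],$$
its twin, and $[\mathtt H,\mathtt B^*,\Lambda,\mathtt a^m,\mathtt B^*,\mathtt E^*,\mathtt T^*]$. All candidates are right on them.

Suppose a wrapper is right on all three. As before, its delimiters contain neither $\#$ nor $@$. Since $b$ lies between $h$ and $\ell$ in the head, $b\sqsubseteq\mathtt B^*$. Since $e$ occurs both between the tuples and in the tail, either $e=\mathtt R$ or $e\sqsubseteq\mathtt E^*$.

On the first page, the text at both $\omega_1$ and $\omega_2$ begins with $\mathtt R\#\mathtt E^*\#\mathtt a^m\#$, and $e$ is found by the end of $\mathtt E^*$. If $b$ or $t$ occurred in the rest of this common text, the loop test would have the same outcome after both tuples. So neither does. It follows that $t\sqsubseteq\mathtt T^*$, and that neither $b$ nor $t$ is a power of $\mathtt a$. Thus $b$ is a $\mathtt B$-block and $t$ is a $\mathtt T$-block. On the third page, an $e$ without $\mathtt E$ would violate Stop, so $e$ is an $\mathtt E$-block.

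The following two cases apply whatever $h$ and $\ell$ are.

*Case 1: $\|b\|\ge\|t\|$.* Take
$$[\mathtt H,\ \mathtt B^*,\ \Lambda,\ \neg e,\ \mathtt B^*,\ e,\ \neg b,\ t,\ \mathtt E^*,\ \mathtt B^*,\ \Lambda,\ \mathtt E^*,\ \mathtt T^*].$$
The wrapper skips the displayed copy of $e$ and meets $t$ before $b$, violating Go$_1$.

A candidate with $e'\ne e$ finds $e'$ in $\neg e$ or in the $\mathtt E^*$ that follows $t$. Both are followed by $\mathtt B^*$, so the candidate is right. A candidate with $e'=e$ is wrong only if $b\sqsubseteq b'$ and $t'\sqsubseteq t$. Then $\|b'\|\ge\|b\|\ge\|t\|\ge\|t'\|=\|b'\|$, so $b'=b$ and $t'=t$.

*Case 2: $\|b\|<\|t\|$.* Take
$$[\mathtt H,\ \mathtt B^*,\ \Lambda,\ \neg e,\ \mathtt T^*,\ e,\ \neg t,\ b,\ \mathtt E^*,\ \mathtt T^*].$$
The wrapper violates Stop. A candidate with $e'\ne e$ meets $\mathtt T^*$ before any further $\mathtt B$, and is right. A candidate with $e'=e$ is wrong only if $t\sqsubseteq t'$ and $b'\sqsubseteq b$, which contradicts $\|b'\|=\|t'\|$.

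Lemma 7 gives an obstruction with $\Omega(n^5)$ pages. Together with Appendix A, this completes Theorem 1.

## 7 Related work

The closest work is KWD and its sequel [Kushmerick, 2000], which bound PAC sample sizes and running times. The sequel's classes OCLR and HOCLRT are the counterparts of BELR and HBELRT. We do not claim our exponents for variants whose pointer stops at the start of a tuple delimiter. Counting the delimiter combinations considered in that work gives $O(n^5)$ corrections for HLRT and BELR, and $O(n^9)$ for HBELRT. We know of no better earlier upper bound, and of no earlier polynomial lower bound.

Interactive wrapper construction has been studied through active learning [Muslea *et al.*, 2006], interface design [Irmak & Suel, 2006], consistency queries [Grieser *et al.*, 2002], and tree transducers [Carme *et al.*, 2007]. These papers use other wrapper languages or other measures of cost. Golovnev *et al.* [2019] bound the VC dimension of matching a single string.

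The size of the largest obstruction is the analogue, for labeled pages, of the *strong consistency dimension* of Balcázar *et al.* [2002]; see also [Chase & Freitag, 2020]. Its connection with equivalence queries is due to them. The use of counterexamples that eliminate few candidates goes back to Angluin [1988; 1990]. Our search for $e$ in Sec. 6 is the familiar search of a sorted matrix, and the constant-weight candidate sets resemble the antichains used in lower bounds for ordered search [Linial & Saks, 1985]. The new ingredients are the pages that realize these antichains and the analyses that match them without logarithmic loss.

Known results show that both restrictions in our lower bound matter. At most $n^{2K+8}$ wrappers are right on $P_0$. A learner allowed to label pages by a vote of all consistent wrappers therefore needs only $O(\log n)$ corrections [Littlestone, 1988], but a vote is not in general a wrapper of the class. A random consistent wrapper achieves the same bound in expectation if the sequence of pages is fixed in advance [Maass, 1991]. Our user chooses each page after seeing the proposal. The same count gives the logarithmic PAC bound mentioned in Sec. 1 [Blumer *et al.*, 1987].

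## 8 Conclusions

KWD raised the tradeoff between the expressiveness of a wrapper class and the ease of learning it. We have determined that cost for WIEN's interaction, in the worst case and up to constant factors. HLRT takes $\Theta(n^3)$ corrections, and the two classes with tuple delimiters take $\Theta(n^4)$ and $\Theta(n^5)$. No learner that proposes HLRT wrappers improves asymptotically on longest-first BuildHLRT.

Our pages are artificial, and the bounds do not predict behavior on typical sites. They show that a better guarantee must restrict the pages, restrict the user, or enlarge the set of permitted proposals. We leave open how many corrections are needed when a proposal may be a vote of a small fixed number of wrappers, which would still run quickly.

## A Learning HBELRT with $O(n^5)$ corrections

The learner is consistent. Hit$_0$ involves only $(h,b,\ell)$, and the other Hit conditions involve only $(e,b,\ell)$. So at most $2n^5+2Kn$ corrections violate Hit or Inner. Call the other corrections after $P_0$ *costly*.

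Fix positions $i,i'$ in $P_0$. Let $b_\beta=P_0[i,i+\beta)$ and $t_\tau=P_0[i',i'+\tau)$, for all positive lengths that fit in $P_0$. *Row $\tau$* is the set of currently consistent wrappers with $t=t_\tau$ and with $b=b_\beta$ for some $\beta$.

We show how to empty all rows with $O(n^3)$ costly corrections, unless the session ends first. The learner does this for each of the at most $n^2$ pairs $(i,i')$. A wrapper consistent with the site is never eliminated, so the session ends within $O(n^5)$ corrections.

**Emptying one row.** An *item* is a possible value of $h$ or a possible value of $e$, with the two kinds counted separately. There are $I\le2n^2$ items. A wrapper with $b=b_\beta$ *occupies* the pairs $(h,\beta)$ and $(e,\beta)$. The *cells* of a row are the pairs occupied by its wrappers when work on the row begins.

After a costly correction to a wrapper with $b=b_\beta$, choose one violated condition and *strike* cells as follows.

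| Violated condition | Cells struck |
|---|---|
| Go$_0$ | $(h,\beta')$ for all $\beta'\ge\beta$ |
| Go$_j$ with $j\ge1$ | $(e,\beta')$ for all $\beta'\ge\beta$ |
| Stop | $(e,\beta')$ for all $\beta'\le\beta$ |

The strike *starts* at the cell with $\beta'=\beta$. By prefix monotonicity, no wrapper left in the row occupies a struck cell.

Fix an integer $D\ge1$. An unstruck cell is *deep* if its item has at least $D$ unstruck cells on each side of it in the order of $\beta$. Otherwise it is *shallow*. At any time there are at most $2ID$ shallow cells, and a shallow cell never becomes deep.

The learner always proposes a wrapper of the row that occupies as many deep cells as possible. Each correction removes at least that wrapper.

**Lemma 8** *If $S$ cells are struck while a row is processed, the row takes at most $4ID+S/D$ costly corrections.*

*Proof.* A strike that starts at a deep cell strikes more than $D$ new cells, so there are at most $S/D$ such strikes. The other strikes start at distinct shallow cells.

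Let $\mu\in\{0,1,2\}$ be the largest number of deep cells occupied by a remaining wrapper. It never increases. While $\mu=2$, no strike starts at a shallow cell.

When $\mu$ first equals 1, let $C_1$ be the set of shallow cells. Every remaining wrapper occupies a cell of $C_1$. So while $\mu=1$, the only shallow cell of each proposal lies in $C_1$.

When $\mu$ first equals 0, let $C_0$ be the set of shallow cells. Both cells of every later proposal lie in $C_0$. Finally, $|C_0|+|C_1|\le4ID$. ∎

**Ordering the rows.** Run one *phase* for each power of two $\Delta\le n$, from largest to smallest. In phase $\Delta$, empty the rows whose index is an odd multiple of $\Delta$. Take them in decreasing order, and use $D=\lceil\sqrt\Delta\,\rceil$.

**Lemma 9** *Within one phase, each pair $(h,\beta)$ or $(e,\beta)$ is struck in at most one row.*

*Proof.* If $(h,\beta)$ is struck in row $\tau$, then $(h,b_\beta,t_\tau)$ violates Go$_0$ on a known page. The violation persists when $t_\tau$ is replaced by a prefix. So $(h,\beta)$ is not a cell of any later row of the phase.

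A pair $(e,\beta)$ cannot even be a cell of two rows of the phase. Suppose it is occupied by $w$ in row $\tau$ and by $w'$ in row $\tau'\ge\tau+2\Delta$. Both wrappers were consistent when the phase began.

Replace $t_\tau$ in $w$ by $t_{\tau+\Delta}$. On the pages known when the phase began, the resulting wrapper inherits Inner and Hit from $w$. It inherits Go from $w$, because its $t$ is longer. It inherits Stop from $w'$, because it has the same $e$ and $b$ and a shorter $t$.

So row $\tau+\Delta$ was nonempty when the phase began. But $\tau+\Delta$ is a multiple of $2\Delta$, so an earlier phase had emptied that row. ∎

Phase $\Delta$ has at most $n/\Delta$ rows, and by Lemma 9 it strikes at most $In$ cells in all. By Lemma 8, its number of costly corrections is at most
$$\frac n\Delta\cdot4I\lceil\sqrt\Delta\,\rceil+\frac{In}{\sqrt\Delta}\ \le\ \frac{9In}{\sqrt\Delta}.$$
Summing over powers of two gives $O(In)=O(n^3)$, as required. The learner can list the at most $n^9$ choices of $(h,t,b,e,\ell)$ explicitly and choose inner delimiters separately, so it runs in polynomial time.
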